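# The least pair entanglement in pure Gaussian Hawking radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawking radiation is thermal mode by mode. Aurell, Hackl, Horodecki, Jonsson and Kieburg found that, in a random pure Gaussian state with these marginals, a given pair of modes is very unlikely to be entangled. We ask whether all pairs can be separable at once. For a large black hole with only the one-mode marginals prescribed, they can. This fails under Wald's condition that modes of the same time window are uncorrelated. Without a frequency cutoff, every pure Gaussian state then entangles all but finitely many modes of each window with some other single mode.

We determine how small this entanglement can be in two models, by a lower bound and a matching construction. For a fixed number $L\ge4$ of equal windows and thermal entropy $S\to\infty$, the least possible value of the largest pair entanglement of formation is $S^{-L+o(1)}$. For the epochs of Aurell et al. it is $\exp[-(1+o(1))L\ln L]$, where $L$ is the initial mass in Planck units. In both models we also find, to leading order, the frequency cutoff at which pair entanglement becomes unavoidable.

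---

Semiclassical theory makes two predictions about the radiation that leaves a black hole during one time window. Hawking showed that each wave packet mode is thermal [2]. Wald showed that different modes of the window are uncorrelated [3]. If evaporation ends in a pure state, the entanglement that Page argued for [4] must therefore connect different windows.

Aurell et al. [1] asked how much of this entanglement has to be visible in pairs of modes. They considered random pure Gaussian states that satisfy the first prediction, and concluded that no significant pair entanglement is required. They recall the second prediction but do not impose it, and they regard the thinly populated high frequencies as irrelevant.

In this work we determine how far that conclusion can be strengthened. With the first prediction alone, "not significant" can be replaced by "zero for every pair". With both predictions it cannot, and the thinly populated modes are the reason. The modes of one window need linearly independent partners. Separability confines these partners to well populated modes, and there are too few of those.

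**Relation to other approaches.** Aurell, Eckstein and Horodecki [5] used the solution of the Gaussian marginal problem [6] to show that thermal one-mode marginals are compatible with purity, and proposed studying multimode marginals. Aurell, Hackl and Kieburg [7] added Wald's condition to the random ensemble (their Scenario II) and studied entropies of small subsystems. These works give no lower bound on pair entanglement, and we know of none elsewhere. A different bound that counts partner modes appears in Chakrabarty's work on Gaussian steering [8].

Our lower bound uses the separability criterion of Hillery and Zubairy [9]. Our construction uses concentration on the orthogonal group [10] and the net argument of compressed sensing [11]. We do not use the asymptotic distributions of [1,7].

**Pure Gaussian states with fixed marginals.** Consider countably many modes $a_i$ with zero means and occupations $n_i>0$ of finite sum. Put
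$$N_{ij}=\langle a_j^\dagger a_i\rangle,\qquad M_{ij}=\langle a_ia_j\rangle .$$
Thermal marginals mean $N_{ii}=n_i$ and $M_{ii}=0$. In the notation of [1], $\mu_i=2n_i+1$.

We use two standard facts [12]. First, a pure Gaussian state satisfies
$$MM^\dagger=N+N^2. \tag{1}$$
Conversely, every symmetric Hilbert–Schmidt matrix $M$ defines such a state, with $N=g(MM^\dagger)$ and $g(y)=\sqrt{1/4+y}-1/2$. Second, if the submatrices $N_I,M_I$ on a finite set $I$ are real and $N_I\pm M_I\ge0$, the reduced state on $I$ is a mixture of coherent states. It is then fully separable.

**Theorem 1.** *If $\sum_i n_i\ge 50\max_i n_i+5$, there is a pure Gaussian state with thermal marginals $n_i$ in which every pair of modes is separable.*

For a large black hole this applies to the whole spectrum of [1].

**Wald's condition and two-mode entanglement.** Now divide the modes into windows. A *Wald state* is a pure Gaussian state with thermal marginals such that $N_{ij}=M_{ij}=0$ for distinct modes of the same window.

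**Theorem 2.** *In a Wald state, take a set $I$ of $K$ modes of a window $A$ and split it into $p$ parts. Set aside any $r$ modes outside $A$, and let $\bar n$ be the total occupation of the remaining outside modes. If each part is separable from each single outside mode, then*
$$K\le r+p\,\bar n .$$
*In particular, all but finitely many modes of each window are entangled with some other single mode.*

*Proof.* Let $V_{ij}=M_{ij}/\sqrt{n_i}$ for $i\in I$. The columns with $j\in A$ vanish. By (1) and Wald's condition, $VV^\dagger\ge1$. Let $\Pi$ project onto the orthogonal complement in $\mathbb C^K$ of the $r$ columns set aside. Then
$$K-r\le\operatorname{Tr}\Pi VV^\dagger\le\sum_{j\ \mathrm{remaining}}\ \sum_{i\in I}\frac{|M_{ij}|^2}{n_i}. \tag{2}$$
For a part $I_q$ put $w_{qj}=\sum_{i\in I_q}|M_{ij}|^2/n_i$. If $w_{qj}>0$, form the normalized wave packet $b\propto\sum_{i\in I_q}\overline{M_{ij}}\,a_i/n_i$. It has a thermal marginal, and
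$$|\langle b\,a_j\rangle|^2=w_{qj}\,\langle b^\dagger b\rangle. \tag{3}$$
Separable states satisfy $|\langle b\,a_j\rangle|^2\le\langle b^\dagger b\rangle n_j$ [9]. Hence $w_{qj}\le n_j$, and (2) gives the inequality.

For the last claim, choose a finite $r$ with $\bar n\le1/2$ and let the parts be single modes. Then $K\le2r$. ∎

**Entanglement in the radiation of an evaporating black hole.** As in [1], the modes of window $A=1,\dots,L$ have dimensionless frequencies and occupations
$$x=\frac{\hbar\omega}{k_BT_A}=\frac{j}{s_A},\qquad n(x)=\frac1{e^x-1},\qquad j=1,2,\dots$$
Put
$$s=\sum_As_A,\qquad f=\max_A s_A/s .$$
We call a mode *bright* if $x\le\ln2$, that is $n\ge1$, and *dim* otherwise. We let $s\to\infty$ in two models.

- **(a) Equal windows.** $L\ge4$ is fixed and $s_A=s/L$, so $f=1/L$.
- **(b) The epochs of [1].** The black hole has initial mass $Lm_P$ and loses $m_P$ per window. Here $s_A=\kappa A/16\pi^2$ with $\kappa$ fixed, so $f=2/(L+1)$.

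In both, the thermal entropy is $S\sim\pi^2s/3$, and $f$ is asymptotically the largest share of it in one window.

Suppose first that only the modes with $x\le X$ are present. The case $k=1$ of the next theorem locates the onset of pair entanglement.

**Theorem 3.** *In models (a) and (b), let $s$ be large and let $1\le k\le s$ be an integer.*

*(i) If $X\ge(f^{-1}-1)[\ln(s/k)+10\ln\ln s]$, then in every Wald state some set of at most $k$ dim modes of one window is entangled with a single dim mode of another.*

*(ii) If $10\ln\ln s\le X\le(f^{-1}-1)[\ln(s/k)-10\ln\ln s]$, there is a Wald state in which every pair of modes is separable and every set of $k+1$ dim modes is fully separable.*

Now remove the cutoff. Let $E_F$ be the entanglement of formation, with arbitrary pure-state decompositions allowed, and define
$$E^*=\inf_{\text{Wald states}}\ \sup_{i\ne j}E_F(\rho_{ij}).$$

**Theorem 4.** *In models (a) and (b), as $s\to\infty$,*
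$$\ln(1/E^*)=f^{-1}\,[\ln s+O(\ln\ln s)] .$$
*Moreover, in every Wald state there are a wave packet in one window and a single mode in another with $E_F\ge e^{-C/f}$, where $C$ is an absolute constant.*

The first statement gives the two values in the abstract. In model (a), the second gives an amount of two-mode entanglement that does not decrease as the black hole grows.

**Discussion.** The conclusion of [1] survives Wald's condition in the sense that $E^*$ is very small. Its strengthening to zero entanglement does not. The exponent is set by the share of the radiation over which the semiclassical state is trusted.

In model (a), pair entanglement is forced once frequencies reach about $(L-1)\ln S$ times the thermal frequency. In model (b) the corresponding energy in the first epoch is about $m_Pc^2\ln L/8\pi$. This is Planckian, so there the result describes the limits of the model and is not a physical prediction.

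All our statements assume a Gaussian state that is pure on the listed modes, and Theorems 2–4 assume exactly thermal windows. We have not determined the sharp exponent for the logarithmic negativity, nor whether the wave packet bound is optimal.

# Supplementary Material

## I. Introduction and summary

Section II gives two estimates of $E_F$, and Section III proves the lower bounds. Section IV proves Theorem 1 and treats the bright modes. Section V constructs the random building block for the dim modes. Section VI assembles the blocks and completes the proofs of Theorems 3 and 4.

The letters $c,C$ denote positive absolute constants that may change from line to line. Matrix norms are operator norms unless marked otherwise.

## II. Properties of two-mode Gaussian states

**Lemma 1.** *Let $\rho$ be a two-mode Gaussian state with thermal marginals $n_1,n_2$.*

*(i) There is an absolute $n_0>0$ such that, if $n_1,n_2\le n_0$ and $|M_{12}|\ge4\sqrt{n_1n_2}$, then $E_F(\rho)\ge|M_{12}|^2/4$.*

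*(ii) If $|N_{12}|\le\frac12\sqrt{n_1n_2}$ and $|M_{12}|^2\le y\le\frac12\min(n_1,n_2)$, then $E_F(\rho)\le(1+y)\ln(1+y)-y\ln y$.*

*Proof.* (i) Let a pure state have Fock amplitudes $\psi_{kl}$, Schmidt coefficients $\sigma_1\ge\sigma_2\ge\dots$ and entanglement entropy $E$. Every $2\times2$ minor of $(\psi_{kl})$ has modulus at most $\sigma_1\sigma_2$. Also $\sigma_2^2\le1-\sigma_1^2\le-\ln\sigma_1^2\le E$. Therefore
$$|\psi_{11}\psi_{00}|\le|\psi_{10}\psi_{01}|+\sqrt E .$$
Average over any decomposition of $\rho$ and apply Cauchy–Schwarz. Since $\langle10|\rho|10\rangle\le n_1$ and $\langle01|\rho|01\rangle\le n_2$, we get
$$|\langle11|\rho|00\rangle|\le\sqrt{n_1n_2}+\sqrt{E_F(\rho)}. \tag{4}$$

The Husimi function of $\rho$ is
$$\langle\alpha|\rho|\alpha\rangle=\frac{\exp[-\frac12v^\dagger(1+\Gamma)^{-1}v]}{\sqrt{\det(1+\Gamma)}},\qquad v=\binom{\alpha}{\bar\alpha},\quad \Gamma=\begin{pmatrix}N&M\\ \bar M&\bar N\end{pmatrix}.$$
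Its coefficient of $\bar\alpha_1\bar\alpha_2$ is $\langle11|\rho|00\rangle$. By block inversion, the upper right block of $(1+\Gamma)^{-1}$ is $-M+O(\|\Gamma\|\|M\|)$. Here $\|M\|=|M_{12}|$, and $\|\Gamma\|=O(\sqrt{n_0})$ by Cauchy–Schwarz. For small $n_0$, the left side of (4) is thus at least $\frac34|M_{12}|$. This proves (i).

(ii) The two-mode squeezed vacuum with the same $M_{12}$ has occupation $g(|M_{12}|^2)\le y$. Subtracting its moments from those of $\rho$ leaves $M=0$ and $N\ge0$. So $\rho$ is a mixture of displacements of that pure state, whose entanglement entropy obeys the stated bound. ∎

## III. Lower bounds

**Proposition 2.** *There is an absolute constant $C_0\ge1$ with the following property. Take any windows with $f\le1/2$ and $L\le s$, and an integer $1\le k\le s$. Put*
$$\ell=\ln(s/k),\qquad t=\ell+2\ln(\ell+2)+C_0,\qquad X_0=(f^{-1}-1)(t+C_0+3).$$
*Suppose the cutoff is absent or at least $X_0$. Then every Wald state contains a wave packet of at most $k$ dim modes of one window, and a dim mode of another, with*
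$$E_F\ge\frac{k}{64\,s}\,\frac{e^{-X_0}}{X_0^2}. \tag{5}$$

*Proof.* At most $su$ modes have $x\le u$. Since $\int_u^\infty n(x)\,dx=\ln(1+n(u))\le n(u)$, we also have
$$\sum_{x_j>u}n_j\le(s+L)\,n(u)\le4se^{-u}\qquad(u\ge1). \tag{6}$$

Let $A$ be the largest window and put $s'=s-s_A$, so that $s'\ge s_A\ge1$ and $s'\ge s/2$. At least $s'(t+3)-1$ modes of $A$ have $C_0<x\le X_0$. Let $I$ consist of $K=\lceil s'(t+1)\rceil$ of them. Split $I$ into $p=\lceil K/k\rceil\le2te^\ell$ parts of size at most $k$.

Set aside the at most $s't$ outside modes with $x\le t$. Then (2) gives
$$\sum_q\ \sum_{j\notin A,\ x_j>t}w_{qj}\ge s/2 .$$
We discard two kinds of terms, taking $C_0$ large.

- By (6), the terms with $w_{qj}\le16n_j$ total at most $128\,s\,t\,e^{\ell-t}\le s/8$.
- Every normalized wave packet $b$ in $I$ satisfies $|\langle ba_j\rangle|^2\le\langle bb^\dagger\rangle n_j\le2n_j$. Hence $\sum_{i\in I}|M_{ij}|^2\le2n_j$. As $n_i\ge e^{-X_0}$, the terms with $x_j>2X_0$ total at most $8se^{-X_0}\le s/8$.

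At most $2psX_0$ terms remain, and they total at least $s/4$. One of them therefore satisfies
$$w_{qj}>16n_j,\qquad w_{qj}\ge\frac1{8pX_0}\ge\frac{k}{16sX_0^2}.$$
The wave packet in (3) has occupation between $e^{-X_0}$ and $n(C_0)$, and $n_j\le n(C_0)$. For large $C_0$, Lemma 1(i) applies and gives (5). ∎

Theorem 3(i) follows at once. Taking $k=1$ gives $\ln(1/E^*)\le f^{-1}[\ln s+O(\ln\ln s)]$. Taking $k=\lfloor s\rfloor$ gives $X_0=O(1/f)$, and hence the last statement of Theorem 4.

## IV. Pure states with separable pairs

### A. Equal marginals

**Lemma 3.** *For $L\ge4$ and $\lambda\ge1$, there is a pure Gaussian state of $L$ modes with thermal marginals $\lambda$ and all pairs separable.*

*Proof.* It suffices to find a symmetric unitary $U$ with zero diagonal and $|U_{ij}|^2\le1/2$. Then $M=\sqrt{\lambda(\lambda+1)}\,U$ gives $N=\lambda\mathbb 1$ and $|M_{ij}|\le\lambda$. After a phase rotation, each pair satisfies $N_I\pm M_I\ge0$.

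For even $L$, place the Fourier matrix of order $L/2$ in the two off-diagonal blocks. For odd $L$, take a circulant with unimodular eigenvalues $z_l=z_{-l}$, with $z_0=1$ and sum zero. These exist because two or more unit complex numbers can sum to $-1/2$. The diagonal vanishes, and the other entries of each row come in equal pairs. ∎

### B. Proof of Theorem 1

We need two published facts about a two-mode Gaussian state with symplectic eigenvalues $\nu_+\ge\nu_-\ge1$ and marginals $\mu_1,\mu_2$.

- It exists if and only if $\mu_1+\mu_2\ge\nu_++\nu_-$ and $|\mu_1-\mu_2|\le\nu_+-\nu_-$ [6].
- It is separable if and only if $(\nu_+^2+1)(\nu_-^2+1)\ge2(\mu_1^2+\mu_2^2)$ [13].

Consequently, a Gaussian unitary turns a thermal mode of occupation $\lambda$ and a vacuum mode into a separable pair with thermal marginals $v_1,v_2$ whenever
$$|v_1-v_2|\le\lambda\le v_1+v_2,\qquad v_1(v_1+1)+v_2(v_2+1)\le\lambda(\lambda+1). \tag{7}$$

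Place the modes one at a time in the currently lightest of eight bins. The final totals lie in $[v,v+\max n_i]$, where $v$ is the least of them. The hypothesis gives $v\ge5\max n_i+\frac12$. Any two totals therefore satisfy (7) with $\lambda=2v\ge1$, because $2.88v^2+2.4v\le4v^2+2v$.

Start from the four-mode state of Lemma 3, and turn each mode into two whose occupations are bin totals. Then use a passive splitter with vacuum inputs to divide each of these eight modes among the members of its bin. The state is pure and has the required marginals.

A pair within one bin is a mixture of coherent states. Any other pair arises from a separable pair by local channels. ∎

### C. The bright modes

We partition the bright modes into clusters with at most one mode from each window, such that Lemma 3 or Theorem 1 applies to every cluster. The product of the cluster states is then a Wald state on the bright modes with all pairs separable.

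In model (a), group the modes with the same index $j$ and use Lemma 3.

In model (b), let $J=\lfloor\frac12s_L\ln2\rfloor$. For $j\le J$, group the bright modes of index $j$. Every window $A\ge L/2$ contributes a mode with at least a third of the cluster's largest occupation, because $n(2x)=n(x)/(e^x+1)$.

The other bright modes have $1\le n<3$. Each window has at most $J+1$ of them, and each window $A\ge3L/4$ has at least $J/2-1$. List them window by window and deal them cyclically into $J+1$ clusters. Each cluster receives at least $cL$ modes, all from distinct windows. For large $L$, Theorem 1 applies to both kinds of cluster.

## V. A random matrix construction with exact marginals

A *register* is a set of at most $d$ modes. A *cell* consists of three *core* registers $\alpha=1,2,3$, each with exactly $d$ modes, and finitely many *satellite* registers. Each satellite has one of six types $1',2',3',1'',2'',3''$. Several satellites may have the same type.

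**Proposition 4.** *There are absolute constants $\delta,C>0$ with the following property. Let $d\ge3$, $k\ge2$ and $0<\lambda\le1$. Consider a cell of $Q$ modes with*
$$|n_i-\lambda|\le\delta\lambda\ \text{ on the core},\qquad\sum_{\text{satellites }w}\ \max_{i\in w}n_i\le\delta\lambda,$$
*and suppose $\varepsilon=C\sqrt{k\ln Q/d}\le1$. Then the cell has a pure Gaussian state with thermal marginals $n_i$ and real $N,M$ such that:*

*(i) Two distinct modes are uncorrelated if they lie in the same register, or in core register $\alpha$ and a satellite of type $\alpha'$, or in satellites of types $\alpha''\ne\beta''$.*

*(ii) For every set $I$ of at most $k$ modes, with $n_I=\operatorname{diag}(n_i)_{i\in I}$,*
$$\|n_I^{-1/2}N_In_I^{-1/2}-1\|\le\varepsilon,\qquad\|n_I^{-1/2}M_In_I^{-1/2}\|\le\varepsilon/\sqrt\lambda .$$

We first solve the constraints exactly for every orientation of the registers. We then choose the orientations at random.

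### A. The equations

Choose $O_w\in SO(d)$ for each register $w$, and assign distinct columns $e_i$ of $O_w$ to its modes. On core register $\alpha$ we use coordinates in which mode $i$ has direction $e_i$. Its required block of $N$ is then $B_\alpha=\sum_{i\in\alpha}n_ie_ie_i^T$.

Define $m>0$ by $g(4m^2)+2g(m^2)=3\lambda$. From $g(y)\le y$ and $g(m^2)\le\lambda$ we get $\lambda/2\le m^2\le2\lambda$. We look for $M=m\hat M$ with
$$\hat M=\begin{pmatrix}Y&W^T\tau^T\\ \tau W&0\end{pmatrix},$$
in block form with respect to core and satellites. The blocks are as follows.

- $Y$ has vanishing diagonal $d\times d$ blocks. For $\{\alpha,\beta,\gamma\}=\{1,2,3\}$ it has $Y_{\beta\gamma}=1+\xi_\alpha$, with $\xi_\alpha$ symmetric.
- $W$ has size $6d\times3d$, with one block row for each type. Block row $\alpha'$ is called $W'_\alpha$, and its $\alpha$-th block is required to vanish. The other three block rows form $W''$.
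- $\tau$ has $6d$ columns and one row for each satellite mode $i$. That row is $\sqrt{n_i}\,e_i^T/m$ in the block of the type of $i$, and zero elsewhere.

Put $h(z)=(\frac12+\sqrt{1/4+m^2z^2})^{-1}$. The pure state defined by $M$ has $N=m^2\hat M^2h(\hat M)$. If $H_l$ denotes the core block of $\hat M^lh(\hat M)$, then
$$N=m^2\begin{pmatrix}H_2&H_1W^T\tau^T\\ \tau WH_1&\tau WH_0W^T\tau^T\end{pmatrix}.$$
The entries of $M$ that must vanish do so by construction. The marginals and property (i) therefore follow from
$$(H_2)_{\alpha\alpha}=B_\alpha/m^2, \tag{8}$$
$$W''H_0W''^T=1,\qquad W'_\alpha H_0W_\alpha'^T=1,\qquad(W'_\alpha H_1)_\alpha=0. \tag{9}$$
Write these as $F(u,\eta)=0$, with unknowns $u=(\xi,W)$ and parameters $\eta=((B_\alpha-\lambda)/m^2,\tau)$. Tuples carry the maximum of their operator norms. The hypotheses give $\|\eta\|\le\sqrt{2\delta}$ for $\delta\le1/2$.

### B. Exact solution

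Let $\Theta$ be the $3\times3$ matrix with zero diagonal and all other entries one. Its eigenvalues are $2,-1,-1$. Let $\mathbf f_\alpha$ be the standard basis of $\mathbb R^3$. At $\eta=0$ a solution $u_0$ is
$$Y=\Theta\otimes1,\qquad W''=h(\Theta)^{-1/2}\otimes1,\qquad W'_\alpha=\frac{(\mathbf f_\beta-\mathbf f_\gamma)^T}{\sqrt{2h(1)}}\otimes1 .$$
We show that $D_uF(u_0,0)$ has a real right inverse $\mathcal R$ of norm at most $C$. At $\tau=0$, equation (8) does not involve $W$. It therefore suffices to invert (8) in $\xi$ and (9) in $W$.

For (8), put $\phi(z)=z^2h(z)$, so that $\phi'(z)=z/\sqrt{1/4+m^2z^2}$. The derivative of $\phi(Y)$ multiplies each component between eigenspaces of $\Theta$ by the corresponding divided difference of $\phi$.

- If the three $\xi_\alpha$ are equal, the diagonal blocks change by $\frac23[\phi'(2)+\phi'(1)]\,\xi_\alpha$.
- If $\sum\xi_\alpha=0$, the perturbation has no component within the eigenspace of $2$. Its part between the two eigenspaces has diagonal blocks $-\frac23\xi_\alpha$. Its part within the eigenspace of $-1$ then has diagonal blocks $\frac23\xi_\alpha$. The change is $-\frac23[\phi'(1)+\frac13(\phi(2)-\phi(1))]\,\xi_\alpha$.

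Since $m^2\le2$, we have $\phi'(1)\ge2/3$. Both multipliers thus have modulus at least $4/9$.

For (9), the variation $\frac12ZW''$ changes the first left side by any given symmetric $Z$. The variation
$$\tfrac12ZW'_\alpha+\frac{3}{4h(2)+2h(1)}\,(\mathbf f_\beta+\mathbf f_\gamma)^T\otimes Z'$$
changes the other two by $Z$ and $Z'$, for symmetric $Z$ and arbitrary $Z'$. This gives $\mathcal R$.

Now allow complex $u,\eta$, keeping transposes in the formulas. On the discs of radius $1/4$ about $2,-1,0$, the function $h$ is holomorphic and bounded by $2$. The resolvent integral over their boundaries shows that $F$ is holomorphic and bounded by $C$ on a ball of absolute radius about $(u_0,0)$. These bounds do not depend on $d$, $m$ or the number of satellites.

The map $\zeta\mapsto\zeta-F(u_0+\mathcal R\zeta,\eta)$ vanishes at $(\zeta,\eta)=(0,0)$, together with its derivative in $\zeta$. By Cauchy's estimates, for small $\delta$ it is a $\frac12$-contraction of a small ball, and it is $C$-Lipschitz in $\eta$. Its unique fixed point solves (8) and (9). The solution is real for real $\eta$ and is $C$-Lipschitz in $\eta$.

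Replacing one $e_i$ by $-e_i$ changes neither the $B_\alpha$ nor the $H_l$. By uniqueness, *the solution is invariant under these sign changes.*

### C. Concentration

Let $\hat e_i\in\mathbb R^{9d}$ be $e_i$ placed in the block of its core register or satellite type. Put $D=\bigoplus_\alpha mB_\alpha^{-1/2}$. In the basis of modes,
$$N_{ij}=\sqrt{n_in_j}\;\hat e_i^T\mathcal N\hat e_j,\qquad M_{ij}=m^{-1}\sqrt{n_in_j}\;\hat e_i^T\mathcal M\hat e_j,$$
where
$$\mathcal N=\begin{pmatrix}DH_2D&DH_1W^T\\WH_1D&WH_0W^T\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}DYD&DW^T\\WD&0\end{pmatrix}.$$
Give the tuples $(O_w)$ the metric $(\sum_w\|O_w-O_w'\|_{HS}^2)^{1/2}$. The parameter $\eta$ is $C$-Lipschitz in this metric. Hence $\mathcal N$ and $\mathcal M$ are $C$-Lipschitz, and they are bounded by $C$.

Choose the $O_w$ independently from Haar measure. By [10, Theorem 5.17], a real $1$-Lipschitz function on a product of copies of $SO(d)$ exceeds its mean by $\theta$ with probability at most $e^{-(d-2)\theta^2/24}$.

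Fix a real unit vector $(v_i)$ indexed by the modes, and let $z=\sum_iv_i\hat e_i$. For $i\ne j$, reverse the signs of $e_i$ and of one further column of the same matrix, other than $e_j$. This preserves Haar measure, $\mathcal N$ and $\mathcal M$. So all off-diagonal terms have mean zero. The diagonal terms are fixed by the marginals, and therefore
$$\mathbb E\|z\|^2=1,\qquad\mathbb E\,z^T\mathcal Nz=1,\qquad\mathbb E\,z^T\mathcal Mz=0 .$$

The vector $z$ is $1$-Lipschitz by Cauchy–Schwarz, so $\Pr(\|z\|>1+\theta)\le e^{-cd\theta^2}$. Replace $z$ by its radial projection onto the ball of radius $2$. Both quadratic forms become $C$-Lipschitz. They change with probability at most $e^{-cd}$, and their means change by at most $Ce^{-cd}$. Hence, for $0<\theta\le1$, each original form deviates from its mean by more than $\theta$ with probability at most $Ce^{-cd\theta^2}$.

There are at most $Q^k$ sets $I$. The unit sphere of each has a $\frac14$-net of at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net. Take $\theta=\varepsilon/4$. The total failure probability is at most $C(9Q)^ke^{-cd\varepsilon^2}$, which is less than one when the constant in $\varepsilon$ is large. Since $m^{-1}\le\sqrt{2/\lambda}$, this proves (ii). ∎

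## VI. Application to the black hole

### A. Dividing the spectrum into cells

Let $d=\lfloor s/\ln^2s\rfloor$. Divide the windows into $R\ge4$ *groups*. In model (a), each window is a group. In model (b), $R=\lceil\ln s\rceil$ and the groups are the residue classes of $A$ modulo $R$.

Every group $G$ has $s_G=\sum_{A\in G}s_A=(1+o(1))s/R$. Before any cutoff, it has $s_Gu+O(L)$ modes in each frequency interval of length $u$. The error is $O(\sqrt s)=o(d)$.

Fix $x_*\ge\ln2$. Order the modes of each group with $x>x_*$ by frequency, and cut them into consecutive registers of $d$ modes. Call the least frequency in a register its *start*. Consecutive starts in a group differ by $(1+o(1))\Delta$, uniformly, where $\Delta=dR/s=o(1)$. The first start is $x_*+o(\Delta)$.

Order all registers by their starts and cut the list into *blocks* of 60. No group has 21 registers in one block. If it did, three other groups would each have at least 18 starts between them, giving at least 75 registers.

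List the registers of a block group by group, and deal them cyclically into 20 triples. Each triple comes from three distinct groups and will be the core of a cell. The frequencies in a block lie within $O(\Delta)$ of each other. So the core hypothesis of Proposition 4 holds, with $\lambda$ the largest occupation in the core.

### B. Proof of Theorem 3(ii)

Take $x_*=\ln2$ and put
$$y=\frac{fX}{1-f},\qquad x_h=y+2\ln\ln s,\qquad x_1=y+4\ln\ln s .$$
Since $f\le1/4$ and $X\ge10\ln\ln s$, we have $x_1+1\le X$. Keep the blocks whose first start is at most $x_1$. They lie below the cutoff. All other dim modes have $x>x_1$, and those below the cutoff will be satellites.

Call a cell a *host* if the first start of its block is at most $x_h$. If core register $\alpha$ of a host belongs to $G$, the host offers $G$ one *slot*, of type $\alpha'$. If none of its core registers belongs to $G$, it offers three slots, of types $1'',2'',3''$.

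The host cores contain $sx_h+O(s)$ modes, of which $s_Gx_h+O(s)$ belong to $G$. Counting $d$ modes per slot, the capacity offered to $G$ is
$$(s-2s_G)\,x_h+O(s). \tag{10}$$

Cut the satellite modes of $G$ with $x\le x_1+\ln s$ into as few registers as possible, and give each its own slot of $G$. Cut the other satellite modes of $G$ in the same way, but window by window. The registers of one window receive distinct slots among those left. Different windows may share these slots.

There are enough slots. In model (a), the capacity needed for window $A$ is at most
$$s_A(X-x_1)+O(s)\le(s-2s_A)\,y+O(s).$$
In model (b), including the registers of its group, it is at most
$$s_G\ln s+s_AX+O(s)\le sy+O(s),$$
while (10) equals $sx_h+O(s)$. In both cases (10) is larger, since $x_h-y\to\infty$.

A host has $\lambda\ge e^{-x_h-1}$. The largest occupations of its satellites sum to at most
$$3R\,n(x_1)+3L\,n(x_1+\ln s)=O(\lambda/\ln s).$$
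Every cell has at most $s^2$ modes and has $\lambda\ge e^{-x_1-1}\ge k\ln^6s/(es)$. Proposition 4 therefore applies with $k+1$ in place of $k$, and
$$\varepsilon^2=O(k\ln^3s/s)=o(\lambda).$$

Within a cell, the modes of one window lie in core register $\alpha$ and at most one satellite of type $\alpha'$, or else in at most one satellite of each type $1'',2'',3''$. Property (i) thus gives Wald's condition. Property (ii) gives $N_I\pm M_I\ge0$ for $|I|\le k+1$.

The product of the cell states and the bright state of Section IV C has all the required properties. ∎

### C. Completing the proof of Theorem 4

On the modes with $x\le X=(f^{-1}-1)(\ln s-10\ln\ln s)$, use Theorem 3(ii) with $k=1$. Divide all other modes into cells as in Section VI A, with $x_*=X$ and no satellites. Apply Proposition 4 to each of these cells with $k=2$, so that $\varepsilon^2=O(\ln^3s/s)$. The total occupation is finite, so the product of all these states is a Wald state.

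An entangled pair must lie in one cell above $X$. There $\lambda\le2e^{-X}$, and
$$|N_{ij}|\le\varepsilon\sqrt{n_in_j},\qquad M_{ij}^2\le\varepsilon^2\lambda .$$
Lemma 1(ii) gives
$$E^*\le C\,\frac{e^{-X}\ln^3s}{s}\,(X+\ln s).$$
Thus $\ln(1/E^*)\ge f^{-1}[\ln s-O(\ln\ln s)]$, which matches the bound of Section III. ∎
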